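\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}

\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\supp}{supp}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}^1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Singularities of shapes of least aerodynamic resistance for an arbitrary law of oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex body of given volume moves through a rarefied medium and slowly changes its orientation according to a given law. Lokutsievskiy and Plakhov described the corners of the planar body of least mean resistance when the law has an even monotone density. We describe them for an arbitrary law. The corners correspond one-to-one to the maximal arcs on which an explicit integral of the law is nonnegative. There are never more than four corners, and four do occur. For a unimodal law, symmetric or not, there are at most two. In dimension $d\ge3$ we obtain a sharp bound on the number of tips and ridges for axisymmetric laws, and show that without symmetry the number of vertices is unbounded. Finally, we prove the conjectured monotonicity of the front angle for uniform oscillations, in every dimension.
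\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf 1.1.} \ In Newton's model of aerodynamics \cite{N}, a body moves through a medium of resting particles, which do not interact and are reflected elastically. The resistance of a convex body is then the integral over its boundary of a function of the normal. Minimizing it at fixed volume is an anisotropic isoperimetric problem, whose solution is given by Wulff's construction (see, e.g., \cite{Wulff,Bus,Taylor}).

This construction alone says little about the singularities of the solution, since every convex body is the Wulff shape of some integrand. It is well known in the theory of crystal shapes that directions in which the integrand is not convex are missing from the boundary and give rise to corners \cite{Herring,Einstein}. For a general integrand there may be any number of corners, and one corner may absorb many intervals of non-convexity. We will see that neither happens for the planar integrands of Newtonian aerodynamics.
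\vspace{2mm}

{\bf 1.2.} \ The following model was proposed, in the planar case, by Lokutsievskiy and Plakhov \cite{LP}. The body moves forward and turns very slowly. In a frame attached to the body, the flow comes from a varying direction $v\in S^{d-1}$. Let $\mu$ be the distribution of $v$ in time. In suitable units, the mean drag per unit area of a boundary element with outward normal $n$ is
\begin{equation}\label{P}
P(n)=\int_{S^{d-1}}\langle n,v\rangle_+^3\,d\mu(v),\qquad z_+=\max\{z,0\}.
\end{equation}

The singularities of the optimal body are found in \cite[Theorem 5 and Corollary 1]{LP} under the following assumptions: $d=2$, and $\mu$ has a density $f(\psi)$ that is even in the angle $\psi$ and non-increasing in $|\psi|$. Let $[-k,k]$ be the support of $f$ and $I=\int_0^{\pi/2}f(\psi)\cos3\psi\,d\psi$. The result is that only the front and the back points can be corners, and that they are corners exactly under the respective conditions
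\vspace{1mm}

{\bf C1.} \ $I>0$, or $I=0$ and $k<\pi/2$; \qquad {\bf C2.} \ $k<\pi/2$.
\vspace{1mm}

\noindent Apart from the corners, there are at most six points where the boundary is not $C^2$. It is also conjectured in \cite[Section 6]{LP} that for $f$ constant on $[-a,a]$, $0<a<\pi/3$, the angle at the front point increases with $a$.
\vspace{2mm}

{\bf 1.3.} \ Symmetry and monotonicity are substantial restrictions. For instance, under harmonic oscillations the body spends most time near its extreme positions, so the density grows with $|\psi|$ on its support. In this paper $\mu$ is an arbitrary measure that is not concentrated on a hyperplane. Corners can then appear on the sides of the body, but in the plane their number has a universal bound.

\section{Statement of the problem}\label{sec:problem}

{\bf 2.1.} \ By a {\it law} we mean a finite positive Borel measure $\mu$ on $S^{d-1}$, $d\ge2$, whose support spans $\R^d$. Its total mass plays no role. Given $A>0$ and the function $P$ in \eqref{P}, the problem is
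\begin{equation}\label{F}
\FFF(B)\eqdef\int_{\partial B}P(n_\xi)\,d\xi\ \to\ \min,\qquad B\subset\R^d\ \text{a convex body},\quad |B|=A.
\end{equation}
If $\supp\mu$ lies in a hyperplane through the origin, thin plates parallel to it have arbitrarily small resistance. This is why such measures are excluded.
\vspace{2mm}

{\bf 2.2.} \ Define the Wulff shape, and the {\it contact set} of its boundary point $x$, by
$$
W\eqdef\{x:\ \langle x,n\rangle\le P(n)\ \text{ for all } n\in S^{d-1}\},\qquad
C(x)\eqdef\{n:\ \langle x,n\rangle=P(n)\}.
$$
In the notation of \cite{LP}, $W=\Omega^\circ$. The next lemma is classical; compare \cite{Taylor,HN1} and, for $d=2$, \cite{LP}. We recall the proof because $P$ may vanish.

\begin{lemma}\label{l:wulff}
The set $W$ is a strictly convex body with nonempty interior, and the solutions of \eqref{F} are exactly its positive homothetic copies of volume $A$. The normal cone at $x\in\partial W$ is the positive hull of $C(x)$. For $n\in C(x)$ one has $x=P(n)n+\nabla P(n)$, where $\nabla$ is the spherical gradient.
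\end{lemma}

\begin{proof}
Let $b=\int v\,d\mu(v)$. If $P(n)=0$, then $\langle n,v\rangle$ is nonpositive and not identically zero on $\supp\mu$, so $\langle b,n\rangle<0$. By compactness, for small $\epsilon>0$ the point $\epsilon b$ satisfies all the inequalities defining $W$ strictly. Hence it is interior.

For $x\in\partial W$, the set $C(x)$ is nonempty, compact, and contained in the open hemisphere $\langle x-\epsilon b,n\rangle>0$. If $\langle y,n\rangle<0$ on $C(x)$, then $x+ty\in W$ for small $t>0$. By duality, the normal cone is the positive hull of $C(x)$. The $C^2$ function $P-\langle x,\cdot\rangle$ attains its minimum $0$ on $C(x)$, which gives the formula for $x$. If $\partial W$ contained a segment, a contact normal of its midpoint would be a contact normal of all its points, contrary to this formula.

At a regular point of $\partial W$ the normal belongs to the contact set, so $\FFF(W)=d|W|$. The support function $h_W$ does not exceed $P$, and Minkowski's first inequality \cite{S} gives
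$$
\FFF(B)\ge\int_{\partial B}h_W(n_\xi)\,d\xi\ge d\,|B|^{1-1/d}|W|^{1/d}.
$$
The last inequality is strict unless $B$ is homothetic to $W$.
\end{proof}

{\bf 2.3.} \ For $d=2$ we use the following notation.
\vspace{2mm}

$\bullet$ \ A point $\theta\in\SSS=\R/2\pi\mathbb Z$ is identified with $e_\theta=(\cos\theta,\sin\theta)$. We write $e_\theta^\perp=e_{\theta+\pi/2}$ and $\PPP(\theta)=P(e_\theta)$.
\vspace{2mm}

$\bullet$ \ $N(x)\subset\SSS$ is the set of outward normals at $x\in\partial W$. It is a closed arc shorter than $\pi$, with endpoints in $C(x)$. The point $x$ is a {\it corner} if $N(x)$ has positive length. By strict convexity the arcs $N(x)$ form a partition of $\SSS$, and the boundary point $x(\theta)$ with normal $e_\theta$ depends continuously on $\theta$.
\vspace{2mm}

$\bullet$ \ $\kappa(\varphi)=\cos3\varphi$ if $\cos\varphi\ge0$, and $\kappa(\varphi)=0$ otherwise. We set
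\begin{equation}\label{K}
K(\theta)\eqdef\int_{\SSS}\kappa(\theta-\psi)\,d\mu(\psi).
\end{equation}
Differentiating \eqref{P} twice gives $\PPP+\PPP''=-2K$, an identity already used in \cite{LP}.
\vspace{2mm}

$\bullet$ \ $\gamma(\theta)=\PPP(\theta)e_\theta+\PPP'(\theta)e_\theta^\perp$. Thus $\gamma'=-2K e_\theta^\perp$, and $x=\gamma(\theta)$ for $\theta\in C(x)$.

\begin{definition}
The connected components of the set $\{K\ge0\}\subset\SSS$ are called {\it critical arcs}; a critical arc may be a single point. A {\it gap} is an open arc on which $K<0$ and at whose endpoints $K=0$.
\end{definition}

{\bf 2.4.} \ The paper is organized as follows. In Section \ref{sec:location} we match the corners with the critical arcs. In Section \ref{sec:number} we prove the main result, the sharp bounds on the number of corners, and obtain C1 and C2 as two cases of one criterion. Section \ref{sec:higher} treats dimensions $d\ge3$, and Section \ref{sec:angle} deals with the front angle.

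\section{Location of the corners}\label{sec:location}

In this section and the next one, $d=2$.

\begin{theorem}\label{t:location}
Let $\mu$ be any law. Each critical arc is contained in $N(x)$ for some $x\in\partial W$, and different arcs give different points. The arcs of positive length give exactly the corners of $W$. The one-point arcs give regular points of infinite curvature. Near every other point, $\partial W$ is a $C^2$ curve with radius of curvature $-2K(\theta)>0$.
\end{theorem}

The main point is that one corner cannot absorb two critical arcs. We need two lemmas. In the sense of distributions, $\kappa''+9\kappa=-3(\delta_{\pi/2}+\delta_{-\pi/2})$. Therefore
\begin{equation}\label{ode}
K''+9K=-3\sigma,
\end{equation}
where $\sigma\ge0$ is the sum of the translates of $\mu$ by $\pi/2$ and $-\pi/2$. In particular, $K$ is Lipschitz, has one-sided derivatives everywhere, and $K'$ can jump only downwards. Equation \eqref{ode} says that $-K$ is trigonometrically convex of order $3$, and the first lemma is a standard property of such functions \cite[Chapter I]{Levin}.

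\begin{lemma}\label{l:gap}
Every gap has length at least $\pi/3$. There are at most six critical arcs.
\end{lemma}

\begin{proof}
Suppose that $(p,q)$ is a shorter gap. Then $s(\theta)=\cos3(\theta-\frac{p+q}2)$ is positive on $[p,q]$, and $\big(s^2(K/s)'\big)'=s(K''+9K)\le0$. Hence $K/s$ is first non-decreasing and then non-increasing. It vanishes at $p$ and $q$, so it is nonnegative between them, a contradiction.

Since $\int_{\SSS}K=-\frac23\mu(\SSS)<0$, the set $\{K\ge0\}$ is not the whole circle. If it is nonempty, its complement consists of at most six gaps.
\end{proof}

\begin{lemma}\label{l:visible}
No arc $N(x)$ contains a gap.
\end{lemma}

\begin{proof}
We first show that if $K$ is differentiable at $\theta_0$, then for all $t$
\begin{equation}\label{key}
\PPP(\theta_0+t)\ \ge\ \langle\gamma(\theta_0),e_{\theta_0+t}\rangle-\sin^2t\,\Big(K(\theta_0)\cos t+\frac13K'(\theta_0)\sin t\Big).
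\end{equation}
By \eqref{ode}, $\mu$ has no atoms at $\theta_0\pm\pi/2$. Let $H=(\theta_0-\pi/2,\,\theta_0+\pi/2)$ and
$$
m_j=\int_H\cos^{3-j}(\psi-\theta_0)\,\sin^j(\psi-\theta_0)\,d\mu(\psi),\qquad j=0,1,2,3.
$$
At $\theta_0$ we have $\PPP=m_0$, $\PPP'=3m_1$, $K=m_0-3m_2$ and $K'=3(3m_1-m_3)$. Hence \eqref{key} follows from
\begin{align*}
\PPP(\theta_0+t)&\ge\int_H\cos^3(\psi-\theta_0-t)\,d\mu(\psi)\\
&=m_0\cos^3t+3m_1\cos^2t\sin t+3m_2\cos t\sin^2t+m_3\sin^3t\\
&=m_0\cos t+3m_1\sin t-\sin^2t\,\big((m_0-3m_2)\cos t+(3m_1-m_3)\sin t\big).
\end{align*}

Now suppose that $N(x)=[\alpha,\beta]$ contains a gap $(p,q)$. Take $c$ with $c<\alpha<\beta<c+\pi$, and let $\theta_0$ minimize $K(\theta)/\sin^3(\theta-c)$ on $[p,q]$. Then $p<\theta_0<q$ and $K(\theta_0)<0$. A downward jump of the derivative is impossible at an interior minimum. So $K$ is differentiable at $\theta_0$, and $K'(\theta_0)=3K(\theta_0)\cot(\theta_0-c)$. Inequality \eqref{key} becomes
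$$
\PPP(\theta)\ \ge\ \langle\gamma(\theta_0),e_\theta\rangle+|K(\theta_0)|\,\sin^2(\theta-\theta_0)\,\frac{\sin(\theta-c)}{\sin(\theta_0-c)}.
$$
For $\theta=\alpha$ and $\theta=\beta$ the last term is positive and $\PPP(\theta)=\langle x,e_\theta\rangle$. Thus $x-\gamma(\theta_0)$ has positive scalar products with $e_\alpha$ and $e_\beta$, and hence with their positive combination $e_{\theta_0}$. This means that $\langle x,e_{\theta_0}\rangle>\PPP(\theta_0)$, which contradicts $x\in W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:location}]
Let $\theta_1\in C(x)$. The function $u(\theta)=\PPP(\theta)-\langle x,e_\theta\rangle$ satisfies $u''+u=-2K$ and $u(\theta_1)=u'(\theta_1)=0$. Therefore
\begin{equation}\label{u}
0\ \le\ \PPP(\theta)-\langle x,e_\theta\rangle\ =\ -2\int_{\theta_1}^{\theta}K(s)\sin(\theta-s)\,ds.
\end{equation}

Suppose that $x(\theta)$ is not constant on a critical arc. Then it is not constant on some subarc $[p,q]$ shorter than $\pi$. By continuity it takes there two distinct values $x_1,x_2$ different from $x(p)$ and $x(q)$, and so $N(x_i)\subset(p,q)$. Take $\theta_i\in C(x_i)$, say with $\theta_1<\theta_2$. Since $K\ge0$ on $[\theta_1,\theta_2]$, formula \eqref{u} with $x=x_1$, $\theta=\theta_2$ forces $K=0$ there. Then $x_1=\gamma(\theta_1)=\gamma(\theta_2)=x_2$, a contradiction. So each critical arc lies in one arc $N(x)$. Two critical arcs in the same $N(x)$ would have a gap between them, which Lemma \ref{l:visible} excludes.

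A critical arc of positive length clearly gives a corner. Conversely, let $N(x)=[\alpha,\beta]$ with $\alpha<\beta$. By \eqref{u}, $\int_\alpha^\beta K(s)\sin(\beta-s)\,ds=0$. Hence on $(\alpha,\beta)$ the function $K$ either vanishes identically or is positive somewhere. In both cases $N(x)$ meets, and therefore contains, a critical arc of positive length.

In particular, there are finitely many corners. On the open set of normals at the remaining points we have $\theta\in C(x(\theta))$, so $x(\theta)=\gamma(\theta)$ and $K(\theta)\le0$. The arc length satisfies $ds=-2K(\theta)\,d\theta$, and the zeros of $K$ in this set are exactly the one-point critical arcs. This proves the remaining claims.
\end{proof}

\section{The number of corners}\label{sec:number}

\begin{definition}
A law on $\SSS$ is {\it unimodal} if it has a density $f$ such that all the sets $\{f>t\}$, $t>0$, are connected. No symmetry is assumed.
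\end{definition}

Note that $0\in W$, and that $x(\theta)=0$ whenever $\PPP(\theta)=0$. By Lemma \ref{l:wulff}, the origin is a corner if and only if $\PPP$ has more than one zero, that is, if and only if $\supp\mu$ lies in a closed arc shorter than $\pi$.

\begin{theorem}\label{t:main}
(a) For every law, the optimal body has at most four corners. Its boundary fails to be $C^2$ at no more than six points, the corners included.

(b) Let $\supp\mu\subset[-k,k]$. If $k\le\pi/3$, there are at most three corners. If $k\le\pi/6$, there are at most two.

(c) If the law is unimodal, then $W$ has at most one corner other than the origin.

(d) All these bounds are attained, and the constants $\pi/3$ and $\pi/6$ cannot be increased.
\end{theorem}

\begin{proof}
We call functions of the form $c_1\cos3\psi+c_2\sin3\psi$ {\it sinusoids}.
\vspace{2mm}

(a) The second claim follows from Theorem \ref{t:location} and Lemma \ref{l:gap}. Suppose that there are five corners. Take interior points $\theta_1<\dots<\theta_5<\theta_1+2\pi$ of their critical arcs, and put $\theta_{i+5}=\theta_i+2\pi$. Then $K(\theta_i)\ge0$, and by Lemma \ref{l:gap}
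$$
\epsilon_i\eqdef3(\theta_{i+1}-\theta_i)-\pi>0,\qquad \epsilon_1+\dots+\epsilon_5=\pi.
$$
We will find weights $\lambda_i>0$ for which
$$
G(\psi)\eqdef\sum_{i=1}^5\lambda_i\,\kappa(\theta_i-\psi)<0\qquad\text{for all }\psi.
$$
This is impossible, since $\int G\,d\mu=\sum\lambda_iK(\theta_i)\ge0$.

Consider the positive numbers
$$
L_i=\frac{\sin\epsilon_{i-1}}{\sin(\epsilon_{i-1}+\epsilon_i)},\qquad
U_i=\frac{\sin(\epsilon_i+\epsilon_{i+1})}{\sin\epsilon_{i+1}}.
$$
Ptolemy's identity $\sin(x+y)\sin(y+z)-\sin x\sin z=\sin y\,\sin(x+y+z)$ shows that $L_i<U_i$. Moreover, $\prod_{i=1}^5L_iU_i=1$. Hence there is a positive $5$-periodic sequence $\lambda_i$ with $\lambda_{i+1}/\lambda_i=\sqrt{L_iU_i}$, and it satisfies
\begin{equation}\label{ratio}
L_i<\lambda_{i+1}/\lambda_i<U_i.
\end{equation}

We have $\theta_{i+2}-\theta_i<\pi<\theta_{i+3}-\theta_i$ for all $i$. Also, $\kappa(\varphi-\pi/2)$ equals $-\sin3\varphi$ on $[0,\pi]$ and vanishes on $[\pi,2\pi]$. Therefore
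\begin{align*}
G(\theta_i+\pi/2)&=\lambda_{i+1}\sin\epsilon_i-\lambda_{i+2}\sin(\epsilon_i+\epsilon_{i+1}),\\
G(\theta_i-\pi/2)&=\lambda_{i-1}\sin\epsilon_{i-1}-\lambda_{i-2}\sin(\epsilon_{i-2}+\epsilon_{i-1}).
\end{align*}
By \eqref{ratio}, all these values are negative. The ten points $\theta_i\pm\pi/2$ divide the circle into the arcs
$$
[\theta_{i+2}-\pi/2,\ \theta_i+\pi/2]\qquad\text{and}\qquad[\theta_i+\pi/2,\ \theta_{i+3}-\pi/2].
$$
Their lengths are $(\pi-\epsilon_i-\epsilon_{i+1})/3$ and $(\epsilon_i+\epsilon_{i+1}+\epsilon_{i+2})/3$, both less than $\pi/3$. On each of them $G$ is a sinusoid. A sinusoid that is negative at both ends of an arc shorter than $\pi/3$ is negative on the whole arc. Thus $G<0$ everywhere.
\vspace{2mm}

(b) Let $k+\pi/6<|\theta|\le\pi$. Then $\kappa(\theta-\psi)\le0$ on $\supp\mu$, with strict inequality where $\cos(\theta-\psi)>0$. So $K(\theta)\ge0$ implies $\PPP(\theta)=0$. Consequently, the critical arcs of corners other than the origin lie in $[-k-\pi/6,\,k+\pi/6]$.

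If $k\le\pi/6$, then on $[-\pi/3,\pi/3]$ the function $K$ is a sinusoid with $K(0)\ge0$. That is, $K=R\cos3(\theta-c)$ with $R\ge0$ and $|c|\le\pi/6$. Hence this segment contains at most one critical arc of positive length.

Let $k\le\pi/3$, and suppose that there are three corners other than the origin. Take interior points $-\pi/2<\theta_1<\theta_2<\theta_3<\pi/2$ of their critical arcs, and define $\epsilon_1,\epsilon_2>0$ as in (a). Then $\epsilon_1+\epsilon_2<\pi$. The positive weights $\lambda_1=\sin\epsilon_2$, $\lambda_2=\sin(\epsilon_1+\epsilon_2)$, $\lambda_3=\sin\epsilon_1$ satisfy $\sum\lambda_j\cos3(\theta_j-\psi)\equiv0$. For $|\psi|\le\pi/3$ we have $|\theta_j-\psi|<5\pi/6$, and so
$$
\sum_{j=1}^3\lambda_j\kappa(\theta_j-\psi)=-\sum_{j:\ |\theta_j-\psi|>\pi/2}\lambda_j\cos3(\theta_j-\psi)\ \le\ 0,
$$
with equality only if the last sum is empty. Integrating against $\mu$, we find that $K(\theta_j)=0$ and that $|\theta_j-\psi|\le\pi/2$ on $\supp\mu$, for all $j$. Thus $K$ is a sinusoid on $[\theta_1,\theta_3]$. It vanishes at $\theta_1$ and $\theta_2$, and $\pi/3<\theta_2-\theta_1<2\pi/3$. Hence $K=0$ on $[\theta_1,\theta_3]$, although the $\theta_j$ belong to different critical arcs.
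\vspace{2mm}

(c) Let $\PPP_a$ and $K_a$ correspond to the Lebesgue measure on $[-a,a]$, $0<a\le\pi$. These functions are even. Direct integration (as in \cite[Section 5.2]{LP}) gives, for $0\le\theta\le\pi$,
$$
K_a(\theta)=
\begin{cases}
\frac23\sin3a\cos3\theta, & \theta\le\pi/2-a,\\
-\frac13\big(1+\sin3(\theta-a)\big), & |\theta-\pi/2|+|a-\pi/2|\le\pi/2,\\
0, & \theta\ge\pi/2+a,\\
-\frac23, & \theta\le a-\pi/2,\\
-\frac23(1-\sin3a\cos3\theta), & \theta\ge3\pi/2-a.
\end{cases}
$$
We use two consequences of this formula.
\vspace{1mm}

(i) If $a>\pi/3$ or $\pi/6<|\theta|\le\pi$, then $K_a(\theta)\le0$. For each $a$, the inequality is strict for almost all such $\theta$ with $\PPP_a(\theta)>0$.

(ii) If $a\le\pi/3$ and $|\theta|\le\pi/2$, then $K_a(\theta)\le\frac23\sin3a\cos3\theta$. Indeed, the right hand side equals $\frac13\big(\sin3(\theta+a)-\sin3(\theta-a)\big)$.
\vspace{1mm}

Let $c_t$ be the center and $2a_t$ the length of the arc $\{f>t\}$. With $K_0=\PPP_0=0$, we have
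$$
K(\theta)=\int_0^\infty K_{a_t}(\theta-c_t)\,dt,\qquad \PPP(\theta)=\int_0^\infty\PPP_{a_t}(\theta-c_t)\,dt.
$$
We claim that there is a closed arc $J_*$ of length $\pi/3$ such that
\begin{equation}\label{claim}
K<0\quad\text{almost everywhere on }\ \{\PPP>0\}\setminus J_*.
\end{equation}

Let $T=\{t:\ 0<a_t\le\pi/3\}$. If $T$ is empty, any arc will do, by (i) and Fubini's theorem. Otherwise, the arcs with $t\in T$ are nested and can be regarded as intervals on the line. Hence
\begin{equation}\label{nested}
|c_t-c_s|\le|a_t-a_s|<\pi/3\qquad\text{for } s,t\in T.
\end{equation}
Let $c_-$ and $c_+$ be the infimum and the supremum of $c_t$ on $T$, so that $c_+-c_-\le\pi/3$. Put $J=[c_--\pi/6,\,c_++\pi/6]$. By (i) and Fubini's theorem, $K<0$ almost everywhere on $\{\PPP>0\}\setminus J$. If $c_-=c_+$, take $J_*=J$.

If $c_-<c_+$, then $0<a_t<\pi/3$ for some $t$. Since $a_t$ is right-continuous, this holds on an interval of values of $t$. Consider the complex number
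$$
Z=\frac23\int_T\sin3a_t\,\exp(3ic_t)\,dt.
$$
The vectors $\exp(3ic_t)$ lie in a sector of opening at most $\pi$, and by \eqref{nested} no two of them are opposite. Therefore $Z=R\exp(3ic_*)$ with $R>0$ and $c_*\in[c_-,c_+]$. For $\theta\in J$ we have $|\theta-c_*|\le\pi/2$, and $|\theta-c_t|\le\pi/2$ for all $t\in T$. Applying (ii) for $t\in T$ and (i) for the other $t$, we get $K(\theta)\le R\cos3(\theta-c_*)$ on $J$. So \eqref{claim} holds with $J_*=[c_*-\pi/6,\,c_*+\pi/6]$.

On the critical arc of a corner $x\ne0$ we have $\PPP>0$. By \eqref{claim} this arc lies in $J_*$, and by Lemma \ref{l:gap} there is no room in $J_*$ for two such arcs.
\vspace{2mm}

(d) In each example the count follows from the signs of $K$, Theorem \ref{t:location}, and the upper bounds already proved.

The uniform law on $[-a,a]$, $a\le\pi/6$, has $K(0)>0$ and $K(\pm\pi/3)<0$, and $K=0$ near $\pi$. It gives two corners.

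Let $\mu=\delta_{-k}+\delta_k$ with $\pi/6<k<\pi/3$. Then $K(0)=2\cos3k<0$, $K(\pm k)=1+\kappa(2k)>0$, $K(\pm\pi/2)=-\sin3k<0$, and $K=0$ near $\pi$. There are three corners.

Let $\mu=\delta_{-k}+2\delta_0+\delta_k$ with $\pi/3<k<\pi/2$. Then $K(0)=2+2\cos3k>0$, $K(\pm\pi/6)=\sin3k<0$, $K(\pm\pi/2)=-\sin3k>0$, $K(\pm(k+\pi/3))=-1$, and $K=0$ near $\pi$. There are four corners.

Finally, unit masses at the multiples of $\pi/3$ give $K=-|\cos3\theta|$, and hence six points of infinite curvature.
\end{proof}

\begin{remark}\label{r:four}
Four corners also occur for smooth positive densities. For unit masses at the multiples of $\pi/2$ we have $K=1$ at these points and $K=-\sqrt2$ halfway between them. These signs persist for all weakly close laws.
\end{remark}

\begin{corollary}\label{c:even}
Let the law be even. The front point $x(0)$ is a corner if and only if either $K(0)>0$, or $K(0)=0$ and $\pi/2\notin\supp\mu$. The same holds for the back point $x(\pi)$, with $K(\pi)$ in place of $K(0)$.
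\end{corollary}

\begin{proof}
The arc $N(x(0))$ is symmetric about $0$ and contains at most one critical arc, which must then be symmetric too. So $x(0)$ is a corner if and only if $K\ge0$ near $0$. Only the case $K(0)=0$ needs discussion. In this case \eqref{ode} gives, for $0<\theta<\pi/3$,
$$
2K(\theta)=K(\theta)+K(-\theta)=-\int_{(-\theta,\theta)}\sin3(\theta-|s|)\,d\sigma(s).
$$
This is nonnegative for small $\theta$ exactly when $0\notin\supp\sigma$, that is, when $\pm\pi/2\notin\supp\mu$. For the back point, rotate the law by $\pi$.
\end{proof}

\begin{remark}\label{r:C}
For the laws considered in \cite{LP}, $K(0)=2I$, and $\pi/2\notin\supp\mu$ means $k<\pi/2$. So the criterion at the front is C1. By (i), $K(\pi)\le0$, with equality if $k<\pi/2$. So the same criterion at the back is C2. Any other corners would come in symmetric pairs, which Theorem \ref{t:main}\,(c) excludes. This recovers \cite[Corollary 1]{LP}.
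\end{remark}

\section{The case of higher dimensions}\label{sec:higher}

Let $d\ge3$, and let $E\subset\R^d$ be a two-dimensional subspace, identified with $\R^2$. Write the projection of $v\in S^{d-1}$ to $E$ as $\rho e_\psi$, and let $\mu_E$ be the image of the measure $\rho^3d\mu$ under the map $v\mapsto\psi$. Then $\mu_E$ is a planar law, and its function \eqref{P} is the restriction of $P$ to $E$. Denote its Wulff shape by $W_E$. Its function \eqref{K} is
\begin{equation}\label{KE}
K_E(\theta)=\int_{S^{d-1}}\langle v,e_\theta\rangle_+\big(\langle v,e_\theta\rangle^2-3\langle v,e_\theta^\perp\rangle^2\big)\,d\mu(v).
\end{equation}

A law is {\it axisymmetric} if it is invariant under the orthogonal maps fixing a unit vector $e$. Then $W$ is a body of revolution. Its singular points on the axis will be called {\it tips}, and the $(d-2)$-spheres swept by its other singular points will be called {\it ridges}. A {\it vertex} of a convex body is a point with a $d$-dimensional normal cone.

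\begin{theorem}\label{t:higher}
Let $d\ge3$.

(a) For any law, $\partial W$ is $C^1$ if and only if none of the functions $K_E$ is nonnegative on an arc of positive length.

(b) For any axisymmetric law, the numbers $t$ of tips and $r$ of ridges satisfy
$$t+2r\le4.$$
Both extreme cases, $(t,r)=(2,1)$ and $(t,r)=(0,2)$, occur in every dimension.

(c) For an axisymmetric law put
$$
I_\pm=\int_{S^{d-1}}\langle v,\pm e\rangle_+\big((d+2)\langle v,e\rangle^2-3\big)\,d\mu(v).
$$
The point with normal $\pm e$ is a tip if and only if either $I_\pm>0$, or $I_\pm=0$ and $\supp\mu$ does not meet $e^\perp$. If $\mu$ has a density that is a non-decreasing function of $\langle v,e\rangle$, then there are no ridges, and the back point is a tip exactly when $\supp\mu$ does not meet $e^\perp$.

(d) For every $m$ there is a law for which $W$ has at least $m$ vertices. It can be chosen to have a smooth positive density with only two critical points.
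\end{theorem}

\begin{proof}
(a) By Theorem \ref{t:location}, we must show that $W$ is smooth if and only if all $W_E$ are. By Lemma \ref{l:wulff}, the support function of a smooth Wulff shape coincides with the integrand (compare \cite{HN2}). So if $W$ is smooth, then $h_W=P$, and $W_E$ is the projection of $W$ to $E$, which is smooth.

Conversely, let all $W_E$ be smooth. Then the $1$-homogeneous extension of $P$ is convex on each $E$, hence on $\R^d$. Again $h_W=P$, and the $W_E$ are the projections of $W$. Two different normals at a point of $\partial W$ would produce a corner of $W_E$, with $E$ their span.
\vspace{2mm}

(b) Take a plane $E$ containing $e=e_0$. The law $\mu_E$ is even. For $x\in E$, the maximum of $\langle x,n\rangle$ over a parallel $\langle n,e\rangle=\const$ is attained in $E$, and only in $E$ if $x$ is off the axis. Therefore $W\cap E=W_E$, and a boundary point off the axis has the same contact set for $W$ and for $W_E$. For a point on the axis, the former contact set is obtained from the latter by rotation. Thus tips correspond to corners of $W_E$ on the axis, and ridges to symmetric pairs of corners. Theorem \ref{t:main}\,(a) gives $t+2r\le4$.

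Let $\mu$ be the sum of $\delta_e+\delta_{-e}$ and a suitable multiple of the uniform measure on $S^{d-1}\cap e^\perp$. Then $\mu_E$ is the law of Remark \ref{r:four}, and $(t,r)=(2,1)$.

For the other case, consider the random vector $X=\pm e+Y$. Here the two signs are equally likely, and $Y\in e^\perp$ is independent of the sign and has density proportional to $\exp(-|y|^2)$. Let $\mu$ be the distribution of $X/|X|$ weighted by $|X|^3$. Let $\tau$ be a coordinate of $Y$; its density is $\exp(-\tau^2)/\sqrt\pi$. By \eqref{KE} and central symmetry,
$$
K_E(0)=\tfrac12\,\EE(1-3\tau^2)=-\tfrac14,\qquad K_E(\pi/2)=\tfrac12\,\EE\big[|\tau|(\tau^2-3)\big]=-\tfrac1{\sqrt\pi},
$$
and $K_E(\pi/4)=8^{-1/2}\,\EE\big[|1+\tau|(4\tau-1-\tau^2)\big]$. Separating the even and odd parts of the polynomial $(1+\tau)(4\tau-1-\tau^2)$ and integrating by parts, we get
\begin{align*}
\sqrt{8\pi}\,K_E(\pi/4)&=2\int_0^1(3\tau^2-1)\exp(-\tau^2)\,d\tau+2\int_1^\infty(3\tau-\tau^3)\exp(-\tau^2)\,d\tau\\
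&=\int_0^1\exp(-\tau^2)\,d\tau-2\exp(-1).
\end{align*}
The last integral exceeds $1-\frac13+\frac1{10}-\frac1{42}>0.742$, while $2\exp(-1)<0.736$. By symmetry, $K_E$ is negative at the multiples of $\pi/2$ and positive halfway between them. So $W_E$ has four corners, and by Corollary \ref{c:even} none of them is on the axis.
\vspace{2mm}

(c) The mean of $\langle v,e_0^\perp\rangle^2$ over a parallel is $(1-\langle v,e\rangle^2)/(d-1)$. Hence $K_E(0)=I_+/(d-1)$ and $K_E(\pi)=I_-/(d-1)$. If $\supp\mu$ meets $e^\perp$, then it contains $e_{\pi/2}$, and so $\pi/2\in\supp\mu_E$. Otherwise $|\cos\psi|\ge|\langle v,e\rangle|$ is bounded away from zero on $\supp\mu$, and $\pi/2\notin\supp\mu_E$. The criterion now follows from Corollary \ref{c:even}.

If $\mu$ has density $F(\langle v,e\rangle)$ with $F$ non-decreasing, then $\mu_E$ has density
$$
\const\cdot\int_0^1F(\rho\cos\psi)\,\rho^4(1-\rho^2)^{(d-4)/2}\,d\rho.
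$$
It is even and non-increasing in $|\psi|$, so Remark \ref{r:C} applies.
\vspace{2mm}

(d) We use the following fact \cite[Lemma 3.2 with $\alpha=4$]{Rubin}: the operator $g\mapsto\int|\langle\cdot,v\rangle|^3g(v)\,dv$ maps the space of even $C^\infty$ functions on $S^{d-1}$ onto itself.

Start from the density $f(v)=\exp(\lambda\langle v,e\rangle)$, with $\lambda$ so large that $I_+>0$. By (c), the front point $x$ is a tip. Hence $C(x)$ contains a sphere $\Sigma=\{n:\ \langle n,e\rangle=\cos\beta\}$ with $0<\beta<\pi/2$. Take distinct points $n_1,\dots,n_m\in\Sigma$, and put $M(n)=\max_j|\langle n_j,n\rangle|$. Near $n_j$ we have $M(n)=\langle n_j,n\rangle$. Let $0\le\chi\le1$ be an even smooth function, equal to $1$ near the points $\pm n_j$ and supported where $M$ is smooth. Then $Q=\chi M+1-\chi$ is even and smooth, and $Q\ge M$.

Choose an even smooth $g$ with $\int\langle n,v\rangle_+^3g(v)\,dv=Q(n)$. The function $f$ has just two critical points, both nondegenerate. So for small $\epsilon>0$ the density $f+\epsilon g$ is positive and has two critical points. Its function \eqref{P} is $P+\epsilon Q$, and
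$$
\langle x+\epsilon n_j,\,n\rangle\le P(n)+\epsilon Q(n)\qquad\text{for all }n,
$$
with equality on a neighborhood of $n_j$ in $\Sigma$. This neighborhood spans $\R^d$. Therefore all $m$ points $x+\epsilon n_j$ are vertices of the new Wulff shape.
\end{proof}

\section{Application to the front angle}\label{sec:angle}

{\bf 6.1.} \ Let $d\ge2$, and let $\mu$ have a density $f(\psi)$ that depends only on the angle $\psi\in[0,\pi]$ between $v$ and $e$. Denote by $2\omega$ the opening of the tangent cone of $W$ at the front point, with $\omega=\pi/2$ if this point is regular. The next theorem says that spreading the law makes the front blunter. Its proof uses the composition argument from the theory of total positivity \cite{Karlin}.

\begin{theorem}\label{t:angle}
Let the densities $f_1,f_2$ be supported in $[0,\pi/2)$ and satisfy
\begin{equation}\label{mlr}
f_1(\psi_1)f_2(\psi_2)\ge f_1(\psi_2)f_2(\psi_1)\qquad\text{for }\psi_1<\psi_2.
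\end{equation}
Then the corresponding angles satisfy $\omega_1\le\omega_2$.
\end{theorem}

\begin{proof}
Let $\PPP_1,\PPP_2$ be the two functions \eqref{P} on a plane through $e$. They are positive on $[0,\pi/2]$. The front point for $f_i$ is $\ell_ie$, where $\ell_i$ is the minimum of $\PPP_i(\theta)/\cos\theta$ on $[0,\pi/2)$. By Lemma \ref{l:wulff}, $\beta_i=\pi/2-\omega_i$ is the largest point at which this minimum is attained.

Let $\zeta$ be a coordinate of a uniformly distributed point of $S^{d-2}$, and let $\Phi(y)=\EE(1+y\zeta)_+^3$. Then
$$
\PPP_i(\theta)=\const\cdot\cos^3\theta\int_0^{\pi/2}\Phi(\tan\theta\tan\psi)\,f_i(\psi)\cos^3\psi\,\sin^{d-2}\psi\,d\psi.
$$
By symmetry, $\Phi(y)=\EE\,\phi(y|\zeta|)$, where $\phi(y)=1+3y^2$ for $y\le1$ and $\phi(y)=(1+y)^3/2$ for $y\ge1$. On these two ranges $y\phi'/\phi$ equals $6y^2/(1+3y^2)$ and $3y/(1+y)$, so it is continuous and increasing. Thus $\phi(\exp s)$ is log-convex in $s$. By H\"older's inequality, so is $\Phi(\exp s)$. It follows that
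\begin{equation}\label{tp}
\det\big[\Phi(\tan\theta_j\tan\psi_l)\big]_{j,l=1,2}\ge0\qquad\text{for }\theta_1<\theta_2,\ \ \psi_1<\psi_2.
\end{equation}
The difference $\PPP_1(\theta_1)\PPP_2(\theta_2)-\PPP_1(\theta_2)\PPP_2(\theta_1)$ is the integral over $\{\psi_1<\psi_2\}$, with a positive weight, of the determinant \eqref{tp} times the difference of the two sides of \eqref{mlr}. Hence $q=\PPP_2/\PPP_1$ is non-decreasing on $[0,\pi/2)$. If $\beta_2>\beta_1$, then
$$
\frac{\PPP_2(\beta_2)}{\cos\beta_2}=q(\beta_2)\frac{\PPP_1(\beta_2)}{\cos\beta_2}>q(\beta_1)\frac{\PPP_1(\beta_1)}{\cos\beta_1}=\frac{\PPP_2(\beta_1)}{\cos\beta_1},
$$
contrary to the choice of $\beta_2$.
\end{proof}

{\bf 6.2.} \ We turn to uniform oscillations of amplitude $a$, for which $f$ is the indicator of $\{\psi\le a\}$. The following statement proves the conjecture of \cite{LP} and extends it to all dimensions.

\begin{corollary}\label{c:uniform}
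For uniform oscillations in $\R^d$, the front point is singular if and only if $a\le\arctan\sqrt{d+1}$, and $\omega$ is a non-decreasing function of $a$. For $d=2$ and $0<a<\pi/3$ this function is given parametrically by
\begin{equation}\label{param}
\omega=\arctan\frac{t(3+t^2)}6,\qquad a=2\arctan t-\omega,\qquad 0<t<\sqrt3.
\end{equation}
In particular, in the plane the half-angle $\omega$ increases strictly from $0$ to $\pi/3$.
\end{corollary}

\begin{proof}
With $b=\min\{a,\pi/2\}$, the number $I_+$ is a positive multiple of
$$
\int_0^b\cos\psi\,\big(d-1-(d+2)\sin^2\psi\big)\sin^{d-2}\psi\,d\psi=\sin^{d-1}b\,\Big(1-\frac{d+2}{d+1}\sin^2b\Big).
$$
The first claim follows from Theorem \ref{t:higher}\,(c), or from Corollary \ref{c:even} if $d=2$. Uniform densities with $a_1<a_2<\pi/2$ satisfy \eqref{mlr}, and $\omega=\pi/2$ for $a\ge\pi/2$. This gives the monotonicity.

Let $d=2$ and $a<\pi/3$. On $(0,\pi/2-a]$ the function $\PPP(\theta)/\cos\theta=\const+\frac23\sin3a\cos^2\theta$ has negative derivative. So the minimum point $\beta=\pi/2-\omega$ exceeds $\pi/2-a$. Put $w=a+\omega<2\pi/3$. Then
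$$
\PPP(\beta)=\int_0^w\sin^3s\,ds=\frac13(1-\cos w)^2(2+\cos w),\qquad\PPP'(\beta)=-\sin^3w.
$$
The condition $(\PPP/\cos)'(\beta)=0$ reads $\tan\omega=\PPP(\beta)/\sin^3w$. With $t=\tan(w/2)$, this is \eqref{param}. Along the curve \eqref{param}, $\omega$ increases strictly, and
$$
\frac{da}{dt}=\frac{2(3-t^2)^2(3+t^2)}{(1+t^2)\big(36+t^2(3+t^2)^2\big)}>0.
$$
Both $a$ and $\omega$ run from $0$ to $\pi/3$.
\end{proof}

\section{Conclusion}

In the plane, the singularities of the optimal body can be read from the sign of the single function $K$, without constructing a convex hull:
$$
\mu\ \mapsto\ K\ \mapsto\ \text{arcs of positive length in }\{K\ge0\}\ \longleftrightarrow\ \text{corners}.
$$
Among all laws of amplitude $k$, the largest possible number of corners is two for $k\le\pi/6$, three for $\pi/6<k\le\pi/3$, and four for $k>\pi/3$. A unimodal law gives at most two corners, whatever its amplitude.

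In higher dimensions the bound of four survives for the profile of the body when the law is axisymmetric. For general laws the functions $K_E$ still decide whether the boundary is smooth, but the number of vertices is unbounded even for smooth densities with a single maximum.

\end{document}
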